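# Policy iteration in semi-Markov decision problems with a regeneration state, the worst-case dependence on the sojourn times

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines the worst-case speed of the policy-iteration method in average cost semi-Markov decision models with denumerably many states, bounded costs and compact action sets. It is assumed that under every stationary policy a fixed state is reached in at most $B$ transitions on average, where $B\ge2$, and that the mean sojourn times differ by a factor of at most $\kappa$. The known contraction argument gives a bound linear in $\kappa$. We prove that, as $\kappa\to\infty$, the worst-case number of iterations needed to halve the error in the average cost and the relative costs is asymptotically

$$\frac{(\ln\kappa)^2}{2\ln2\,\ln(B/(B-1))}.$$

For an arbitrary accuracy we determine the worst-case number up to an absolute constant factor, simultaneously in $B$, $\kappa$ and the accuracy. It follows that in a finite model with $m$ state-action pairs the method terminates after $O(mB\ln(4\kappa)\ln(4B\kappa))$ iterations.

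KEY WORDS & PHRASES: *Semi-Markov decision model, average costs, regeneration state, policy-iteration method, sojourn times, Newton's method, worst-case rate of convergence.*

## 1. INTRODUCTION

Our model is a semi-Markov decision process with a finite or denumerable state space $I$ and action sets $A(i)$, $i\in I$. Action $a$ in state $i$ has expected cost $c(i,a)$ and mean sojourn time $\tau(i,a)$, and leads to state $j$ with probability $p_{ij}(a)$. The assumptions are those of Federgruen and Tijms [5].

A1. The function $c(i,a)$ is bounded.

A2. For given numbers $0<\varepsilon\le M$, all $\tau(i,a)$ lie in $[\varepsilon,M]$.

A3. Each $A(i)$ is a compact metric space on which $c(i,\cdot)$, $\tau(i,\cdot)$ and all $p_{ij}(\cdot)$ are continuous.

Stationary policies are identified with the elements $f$ of $F=\prod_iA(i)$. We write $c(f)$, $\tau(f)$ and $P(f)$ for the cost vector, the time vector and the transition matrix of $f$. We also impose the first recurrency condition of [5].

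C1. There are a state $s$ and a number $B\ge2$ such that, for each $f\in F$ and each initial state, the expected number of transitions up to and including the first transition into $s$ is at most $B$.

Each $f\in F$ then has an average cost $g(f)$ and a bounded relative cost vector $w(f)$, determined by

$$w(f)=c(f)-g(f)\tau(f)+P(f)w(f),\qquad w_s(f)=0 .$$

By Theorem 2.1 in [5], there are a unique number $g^*$ and a unique bounded vector $w^*$ with $w^*_s=0$ such that

$$(1.1)\qquad w_i^*=\min_{a\in A(i)}\Big\{c(i,a)-g^*\tau(i,a)+\sum_jp_{ij}(a)w_j^*\Big\},\qquad i\in I.$$

Fix an $f^*\in F$ attaining these minima. Then $g^*=g(f^*)$ is the minimal average cost.

The policy-iteration method starts with any $f_1\in F$. Given $f_n$, put $g_n=g(f_n)$ and $w_n=w(f_n)$. For every $i$ the method chooses an action $f_{n+1}(i)$ minimizing

$$(1.2)\qquad c(i,a)-g_n\tau(i,a)+\sum_jp_{ij}(a)w_j(f_n),$$

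and it keeps $f_n(i)$ if this action is a minimizer.

Theorem 4.2 in [5] shows that $(g_n,w_n)$ converges to $(g^*,w^*)$, but gives no rate. In Remark 4.1 and after Lemma 4.1 of that paper it is pointed out that the proof hardly uses the lower bound $\varepsilon$. This suggests the question treated here. *Convergence is almost indifferent to short sojourn times. How much can they slow it down?*

For equal sojourn times the speed of the method is well understood. Strongly polynomial bounds for a fixed discount factor were obtained in [11] and improved in [7] and [10]. They were carried over to average costs in [6], when one state is reached in a single step with a probability bounded away from zero, and in [1] under C1. For finite models with $\tau\equiv1$, Akian and Gaubert [1] obtain the contraction factor $1-1/B$ and termination after $O(mB\ln B)$ iterations, where $m$ is the number of state-action pairs. Applied to unequal sojourn times, their change of variables gives only the factor $1-1/(B\kappa)$, where

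$$\kappa=M/\varepsilon .$$

Without a condition such as C1 the method may need exponentially many iterations [4], even when all transitions are deterministic [12].

To state our results, measure the error of a policy by

$$e(f)=\max\Big\{g(f)-g^*,\ \frac{\|w(f)-w^*\|}{BM}\Big\},$$

where $\|\cdot\|$ is the supremum norm. Both terms are costs per unit time. For $0<\eta\le\frac12$, let $n^*(B,\kappa,\eta)$ be the least integer such that

$$e(f_n)\le\eta\,e(f_1)\qquad\text{for all } n>n^*(B,\kappa,\eta),$$

for every $f_1$ in every model satisfying A1–A3 and C1 with the given $B$ and with $M/\varepsilon=\kappa$. Put

$$\beta=1-\frac1B,\qquad b=\frac1{\ln(1/\beta)},\qquad L=\ln(4\kappa),\qquad H=\ln\frac1\eta .$$

Note that $B-1\le b\le B$ and $b\ge1/\ln2$. We shall prove that

$$(1.3)\qquad n^*(B,\kappa,\eta)\sim\frac{b\,(\ln\kappa)^2}{2\ln2}\qquad\text{when }\kappa\to\infty\text{ and }H=o(\ln\kappa).$$

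For $B=2$ this is $\frac12(\log_2\kappa)^2$. We shall also prove that, over the whole range of the three parameters, $n^*(B,\kappa,\eta)$ lies between two absolute constant multiples of $B\Psi$, where

$$(1.4)\qquad \Psi=(H+2L)\Big\{1+\frac{L}{\ln(2+H/L)}\Big\}.$$

Thus the dependence on $\kappa$ is only polylogarithmic, but a single logarithm does not suffice.

In section 2 we show that a certain quotient of relative costs decreases at every iteration. In section 3 we deduce that a block of iterations achieves almost a full Newton step for a convex function of one variable, whose slopes vary by a factor of at most $4\kappa$. This gives the upper bounds, and also a termination bound for finite models. In section 4 the matching lower bounds are obtained from finite models with at most two actions per state.

Several ingredients are known. The use of Newton's method for ratio problems is due to Dinkelbach [3]. Inequality (3.7) is a damped form of an inequality of Radzik [9], see also Lemma 3.1 in [2]. Madani [8] used the one-dimensional Newton method to analyse policy iteration in specially structured discounted models. The elimination argument in Corollary 3.1 comes from [11], [7] and [10]. Chains of states that improve one at a time are a familiar device in lower bounds, cf. [4].

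## 2. THE MONOTONE QUOTIENT.

We begin with some notation. Inequalities between vectors are componentwise, and $\mathbf 1$ is the vector of ones. Let $Q(f)$ be the matrix $P(f)$ with column $s$ replaced by zeros. Put

$$\mu(f)=\sum_{k\ge0}Q(f)^k\mathbf 1,\qquad T(f)=\sum_{k\ge0}Q(f)^k\tau(f),\qquad C(f)=\sum_{k\ge0}Q(f)^kc(f).$$

These vectors give the expected number of transitions, time and cost until the next entrance into $s$. By C1, $\mu(f)\le B\mathbf 1$ and $T(f)\le BM\mathbf 1$. For real $\lambda$, let

$$W(f,\lambda)=C(f)-\lambda T(f).$$

Then $g(f)=C_s(f)/T_s(f)$ and $w(f)=W(f,g(f))$. Also, $P(f)v=Q(f)v$ whenever $v_s=0$.

LEMMA 2.1. For all $f\in F$ and $k\ge0$,

$$\sum_{j\ge k}Q(f)^j\mathbf 1\le\beta^k\mu(f)\qquad\text{and}\qquad Q(f)^k\mathbf 1\le4\beta^k\mathbf 1 .$$

PROOF. We omit $f$. Since $Q\mu=\mu-\mathbf 1\le\beta\mu$, we have $\sum_{j\ge k}Q^j\mathbf 1=Q^k\mu\le\beta^k\mu$.

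Let $p=\lceil B\rceil$. The vectors $Q^j\mathbf 1$ are non-increasing in $j$, so for $k\ge p-1$,

$$pQ^k\mathbf 1\le\sum_{j\ge k-p+1}Q^j\mathbf 1\le B\beta^{k-p+1}\mathbf 1 .$$

Hence $Q^k\mathbf 1\le\beta^{k-B}\mathbf 1$, which is trivially true for $k<p-1$ as well. Finally, $\beta^{-B}\le4$ for $B\ge2$. ∎

LEMMA 2.2. For each real $\lambda$ there is an $h_\lambda\in F$ such that the vector $J(\lambda)=W(h_\lambda,\lambda)$ satisfies $J(\lambda)\le W(f,\lambda)$ for all $f\in F$. In particular, $J(\lambda)$ is non-increasing in $\lambda$.

PROOF. Redirect all transitions into $s$ to a new absorbing state with zero cost. Give the other states the costs $c-\lambda\tau$, and let all sojourn times be 1. This model satisfies A1–A3, and it satisfies C1 for the new state. Its optimality equation therefore has a bounded solution vanishing at the new state, and the equation at that state shows that the average cost is 0.

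On $I$ this solution is a vector $J$ with $J\le c(f)-\lambda\tau(f)+Q(f)J$ for all $f$, with equality for some $f=h_\lambda$. Iterate these relations and use Lemma 2.1. ∎

The next lemma is the usual improvement inequality.

LEMMA 2.3. For all $n\ge1$ we have $g_{n+1}\le g_n$ and

$$W(f_{n+1},g_n)\le c(h)-g_n\tau(h)+Q(h)w_n\qquad\text{for all }h\in F.$$

PROOF. Consider the monotone map $v\mapsto c(f_{n+1})-g_n\tau(f_{n+1})+Q(f_{n+1})v$, and let $u$ be the image of $w_n$. By (1.2), $u\le c(h)-g_n\tau(h)+Q(h)w_n$ for every $h$. The choice $h=f_n$ gives $u\le w_n$. Hence the iterates of the map starting from $w_n$ are non-increasing, and their limit $W(f_{n+1},g_n)$ is at most $u$. At state $s$ this gives $C_s(f_{n+1})-g_nT_s(f_{n+1})\le0$, that is, $g_{n+1}\le g_n$. ∎

The vectors $w_n$ need not decrease, because replacing $g_n$ by $g_{n+1}$ adds the term $(g_n-g_{n+1})T(f_{n+1})$. In (4.28) of [5] this term is estimated by a constant multiple of $g_n-g_{n+1}$. We absorb it in a denominator instead. For $\lambda>g_n$, define

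$$Z_n(\lambda)=\frac{w_n-J(\lambda)}{\lambda-g_n}.$$

THEOREM 2.1. Let $\lambda>g_n$. Then

$$(2.1)\qquad(\lambda-g_n)Z_{n+1}(\lambda)\le c(h)-g_n\tau(h)+Q(h)w_n-J(\lambda)\qquad\text{for all }h\in F.$$

Moreover,

$$(2.2)\qquad0\le Z_{n+1}(\lambda)\le Z_n(\lambda)\qquad\text{and}\qquad Z_{n+1}(\lambda)\le\tau(h_\lambda)+Q(h_\lambda)Z_n(\lambda).$$

PROOF. For any $f\in F$ and $g<\lambda$,

$$\frac{W(f,g)-J(\lambda)}{\lambda-g}=T(f)+\frac{W(f,\lambda)-J(\lambda)}{\lambda-g}.$$

By Lemma 2.2, the right side is non-negative and non-decreasing in $g$. Take $f=f_{n+1}$ and compare $g=g_{n+1}$ with $g=g_n$. This yields

$$0\le Z_{n+1}(\lambda)\le\frac{W(f_{n+1},g_n)-J(\lambda)}{\lambda-g_n},$$

and (2.1) follows from Lemma 2.3.

For $h=f_n$, the right side of (2.1) equals $(\lambda-g_n)Z_n(\lambda)$. For $h=h_\lambda$ we have $J(\lambda)=c(h)-\lambda\tau(h)+Q(h)J(\lambda)$, so the right side equals $(\lambda-g_n)\{\tau(h)+Q(h)Z_n(\lambda)\}$. This proves (2.2). ∎

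## 3. THE UPPER BOUND.

It is convenient to normalize the costs. Replace $c(i,a)$ by

$$c(i,a)-g^*\tau(i,a)+\sum_jp_{ij}(a)w^*_j-w^*_i .$$

This preserves A1–A3, subtracts $g^*$ from every $g(f)$ and subtracts $w^*$ from every $w(f)$. It changes neither the policies $f_n$ nor their errors. By (1.1), we may therefore assume in this section that

$$c(i,a)\ge0,\qquad c(f^*)=0,\qquad g^*=0,\qquad w^*=0 .$$

Then $C(f)\ge0$, $g(f)\ge0$, and

$$(3.1)\qquad-\lambda BM\mathbf 1\le J(\lambda)\le0\qquad\text{for }\lambda\ge0 .$$

The obvious function to which Newton's method could be applied is $-J_s(\lambda)$. Its slopes are mean cycle lengths, which may vary by a factor $B\kappa$. We remove the factor $B$ by averaging over the initial state.

Let $\delta_s$ be the unit row vector at $s$, and let $\nu$ be the probability vector proportional to $\sum_{j\ge0}\beta^j\delta_sQ(f^*)^j$. Since $\nu-\beta\nu Q(f^*)$ is a multiple of $\delta_s$,

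$$(3.2)\qquad\beta\,\nu Q(f^*)v=\nu v\qquad\text{for every bounded }v\text{ with }v_s=0 .$$

Put $\sigma=\nu\tau(f^*)$, so that $\varepsilon\le\sigma\le M$. Define

$$S(f)=(1-\beta)\nu T(f)+\beta\sigma,\qquad\Phi(\lambda)=\max_{f\in F}\{\lambda S(f)-(1-\beta)\nu C(f)\}.$$

The maximum is attained by $h_\lambda$, and so $\Phi(\lambda)=\beta\sigma\lambda-(1-\beta)\nu J(\lambda)$. Thus $\Phi$ is convex and has the subgradient $S(h_\lambda)$ at $\lambda$. From $\beta\ge\frac12$, $C(f)\ge0$ and $C(f^*)=0$ we get

$$(3.3)\qquad\tfrac12\varepsilon\le S(f)\le2M\qquad\text{and}\qquad\tfrac12\varepsilon\lambda\le\Phi(\lambda)\le\lambda S(h_\lambda)\quad\text{for }\lambda\ge0 .$$

The Newton step for $\Phi$ at $\lambda$ has length $\Phi(\lambda)/S(h_\lambda)$. The following lemma says how many iterations suffice to cover almost all of it.

LEMMA 3.1. Let $0<\zeta\le\frac14$, $\lambda>g_n$ and $\|Z_n(\lambda)\|\le2BM/\zeta$. Put $S=S(h_\lambda)$, and let $k$ and $l$ be positive integers with

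$$\beta^k\le\frac{\zeta^2S}{16M},\qquad\beta^l\le\frac\zeta2 .$$

Then, for all $p\ge n+k+l$,

$$\|Z_p(\lambda)\|\le2BM\qquad\text{and}\qquad\lambda-g_p\ge(1-\zeta)\frac{\Phi(\lambda)}S .$$

PROOF. For $p\ge n$, put $x_p=\lambda-g_p$ and $z_p=\nu Z_p(\lambda)$. The numbers $x_p$ are positive and non-decreasing, and $z_p\ge0$.

Apply the last inequality in (2.2) $k$ times. By Lemma 2.1,

$$Z_{n+k}(\lambda)\le T(h_\lambda)+4\beta^k\frac{2BM}\zeta\mathbf 1\le T(h_\lambda)+\tfrac12\zeta BS\,\mathbf 1 .$$

The right side is at most $2BM\mathbf 1$. Since $Z_p(\lambda)$ is non-increasing in $p$, the first assertion follows. We also obtain

$$(3.4)\qquad(1-\beta)z_{n+k}+\beta\sigma\le(1+\tfrac12\zeta)S .$$

Next take $h=f^*$ in (2.1) at iteration $p$, and multiply on the left by $\beta\nu$. Using (3.2), $g_p=\lambda-x_p$ and $\nu w_p=x_pz_p+\nu J(\lambda)$, we find

$$\beta x_pz_{p+1}\le-\beta\sigma g_p+\nu w_p-\beta\nu J(\lambda)=x_p(z_p+\beta\sigma)-\Phi(\lambda).$$

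Hence

$$\Phi(\lambda)/x_p\le z_p-\beta z_{p+1}+\beta\sigma .$$

Multiply this inequality for $p=n+k+j$ by $(1-\beta)\beta^j$, and add over $j=0,\dots,l-1$. The terms in $z$ telescope, and (3.4) gives

$$(1-\beta^l)\frac{\Phi(\lambda)}{x_{n+k+l}}\le(1-\beta)z_{n+k}+\beta\sigma\le(1+\tfrac12\zeta)S .$$

The second assertion follows, because $(1-\frac12\zeta)/(1+\frac12\zeta)\ge1-\zeta$. ∎

We now join such blocks of iterations together.

THEOREM 3.1. Let $B\ge2$, $\kappa\ge1$ and $0<\eta\le\frac12$.

(a) With $\Psi$ as in (1.4), $n^*(B,\kappa,\eta)\le24\,b\,\Psi$.

(b) Let $0<\zeta\le\frac14$, $d=\frac12\ln(4-8\zeta)$ and $U=\ln(8\kappa)+\frac12H$. Then

$$n^*(B,\kappa,\eta)\le b\Big\{\frac{U^2}{2d}+2U+\Big(2+\frac Ud\Big)\ln\frac{128}{\zeta^3}\Big\}.$$

PROOF. Put $E=e(f_1)$. If $E=0$, then $c(f_1)=0$ and the method keeps $f_1$. So let $E>0$, and fix $0<\zeta\le\frac14$. Define a damped Newton sequence by

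$$\lambda_0=2E,\qquad\lambda_{r+1}=\lambda_r-(1-2\zeta)\frac{\Phi_r}{S_r},\qquad\text{where }\Phi_r=\Phi(\lambda_r),\ S_r=S(h_{\lambda_r}).$$

By (3.3), this sequence is positive and decreasing. Let $k_r$ and $l$ be the least integers allowed in Lemma 3.1 when $S=S_r$. Put $n_0=1$ and $n_{r+1}=n_r+k_r+l$. Since $b\ge1$,

$$(3.5)\qquad n_{r+1}-n_r\le b\ln\frac{32M}{\zeta^3S_r}+2\le b\Big\{\ln\frac{2M}{S_r}+\ln\frac{128}{\zeta^3}\Big\}.$$

We first show by induction that Lemma 3.1 applies with $\lambda=\lambda_r$ and $n=n_r$. For $r=0$ we have $\lambda_0-g_1\ge E$, and (3.1) gives $w_1-J(\lambda_0)\le3BME\,\mathbf 1$. Hence $\|Z_1(\lambda_0)\|\le3BM\le2BM/\zeta$.

Suppose that the lemma applies for $r$. Write $n=n_{r+1}$ and $x=\lambda_r-g_n$. Then $x\ge(1-\zeta)\Phi_r/S_r$, and so

$$\lambda_{r+1}-g_n\ge x-\frac{1-2\zeta}{1-\zeta}\,x\ge\zeta x>0 .$$

Also,

$$w_n-J(\lambda_{r+1})\le w_n-J(\lambda_r)=xZ_n(\lambda_r)\le2BMx\,\mathbf 1 .$$

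Thus $\|Z_n(\lambda_{r+1})\|\le2BM/\zeta$, which completes the induction.

For every $n\ge n_{r+1}$ we now have $0\le g_n\le\lambda_r$ and

$$-\lambda_rBM\mathbf 1\le-g_nT(f_n)\le w_n\le w_n-J(\lambda_r)\le2BM\lambda_r\mathbf 1 .$$

Therefore $e(f_n)\le2\lambda_r$. Let $R$ be the first $r$ with $\lambda_r\le\frac12\eta E$; the estimates below show that $R$ is finite. Then $e(f_n)\le\eta E$ for $n\ge n_{R+1}$. It remains to bound the sum of (3.5) over $r=0,\dots,R$.

By (3.3),

$$(3.6)\qquad\Phi_0\le4EM\qquad\text{and}\qquad\Phi_r>\tfrac14\eta E\varepsilon\quad\text{for }r<R .$$

The subgradient inequality $\Phi_r\ge\Phi_{r+1}+S_{r+1}(\lambda_r-\lambda_{r+1})$ can be written as

$$(3.7)\qquad\frac{\Phi_{r+1}}{\Phi_r}+(1-2\zeta)\frac{S_{r+1}}{S_r}\le1 .$$

(a) Put $y=2+H/L$ and choose $\zeta=1/(4\sqrt y)$. From (3.7) and $1-t\le\ln(1/t)$,

$$\frac{\Phi_{r+1}}{\Phi_r}\le2\zeta+(1-2\zeta)\ln\frac{S_r}{S_{r+1}} .$$

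By (3.3), $\ln(S_0/S_r)\le L$. The inequality between the arithmetic and geometric means therefore gives

$$\Phi_r/\Phi_0\le(2\zeta+L/r)^r .$$

Take $r=\lceil2Ly/\ln y\rceil$. Since $\ln y\le\sqrt y$, we have $2\zeta+L/r\le y^{-1/2}$. Consequently

$$\Phi_r/\Phi_0\le\exp(-Ly)=\eta/(16\kappa^2).$$

By (3.6) this forces $R\le r$, so that $R+1\le3Ly/\ln y$. Each term (3.5) is at most

$$b\{L+13\ln2+\tfrac32\ln y\}\le8b(L+\ln y).$$

The product of the last two bounds is $24\,b\,Ly(1+L/\ln y)=24\,b\,\Psi$.

(b) Put

$$U_r=\tfrac12\ln\frac{8EM^2}{\Phi_rS_r}.$$

Since $\Phi_r\le2ES_r$, we have $U_r\ge\ln(2M/S_r)\ge0$. The product of the two terms in (3.7) is at most $\frac14$, so $U_{r+1}\ge U_r+d$. By (3.3) and (3.6), $U_r<U$ for $r<R$. It follows that $R\le1+U/d$ and

$$\sum_{r<R}\ln\frac{2M}{S_r}\le\sum_{j\ge0}(U-jd)^+\le U+\frac{U^2}{2d}.$$

Finally, $\ln(2M/S_R)\le L\le U$. Summing (3.5) proves (b). ∎

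For finite models the theorem bounds the number of iterations until termination.

COROLLARY 3.1. Suppose that the model satisfies A2 and C1 and has a finite number $m$ of state-action pairs. Then the method changes the policy at most

$$144\,(m-|I|)\,B\ln(4\kappa)\ln(4B\kappa)$$

times.

PROOF. If $c(f_n)=0$, then $f_{n+1}=f_n$. Otherwise let $\Delta=\max_ic(i,f_n(i))>0$. Then $g_n\le\Delta/\varepsilon$ and $C(f_n)\le B\Delta\mathbf 1$, so $e(f_n)\le\Delta/\varepsilon$.

Take $\eta=1/(4B\kappa)$. For all $p\ge n+n^*(B,\kappa,\eta)$,

$$c(f_p)\le C(f_p)=w_p+g_pT(f_p)\le2BM\,e(f_p)\mathbf 1\le\tfrac12\Delta\mathbf 1 .$$

Thus a state-action pair used by $f_n$ and having cost $\Delta$ is not used by any of these $f_p$. At most $m-|I|$ pairs have positive cost. For the chosen $\eta$ we have $H=\ln(4B\kappa)\ge L>1$, whence $\Psi\le6HL$. Theorem 3.1(a) completes the proof. ∎

For $\kappa=1$ this bound has the order found in [1]. We do not claim that it is sharp.

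The next corollary is a quantitative counterpart of Remark 4.1 in [5]. It shows that $\varepsilon$ can be dispensed with in the bounds, in favour of the average sojourn time of one optimal policy.

COROLLARY 3.2. For a model satisfying A1–A3 and C1, let $\bar\tau=T_s(f^*)/\mu_s(f^*)$ be the long-run average time per transition under $f^*$. Then the bounds of Theorem 3.1 hold for this model with $\kappa$ replaced by $2(M/\bar\tau)^2$, however small $\varepsilon$ is.

PROOF. The estimates in the proof of Theorem 3.1 use $\varepsilon$ only through $\sigma\ge\varepsilon$. It suffices to show that $\sigma\ge\bar\tau^2/(2M)$.

Put $u_j=\delta_sQ(f^*)^j\tau(f^*)$ and $\mu_s=\mu_s(f^*)$. By Lemma 2.1, $\sum_{j<k}u_j\ge\mu_s(\bar\tau-M\beta^k)^+$. Hence

$$\sum_{j\ge0}\beta^ju_j=\sum_{k\ge1}(\beta^{k-1}-\beta^k)\sum_{j<k}u_j\ge\mu_s\int_0^1(\bar\tau-Mt)^+\,dt=\frac{\mu_s\bar\tau^2}{2M}.$$

The number $\sigma$ is the left side divided by $\sum_j\beta^j\delta_sQ(f^*)^j\mathbf 1$, and this divisor is at most $\mu_s$. ∎

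REMARK 3.1. Corollary 3.1 also applies to finite discounted models satisfying C1, with discount factors $q(i,a)\in[0,1)$ depending on state and action. Take $\tau=1-q$, multiply the transition probabilities by $q$, and send the remaining probability to $s$. This preserves C1.

If $v$ is the discounted cost vector of $f$, then in the new model $g(f)=v_s$ and $w(f)=v-v_s\mathbf 1$. The test quantities of the two models differ by the constant $v_s$, so the same policies are generated. Hence the bound holds with $\kappa=\max(1-q)/\min(1-q)$. In a discounted semi-Markov model satisfying A2, this ratio stays bounded as the interest rate tends to zero.

## 4. THE LOWER BOUND.

The bound of section 3 combines the number of Newton steps with the duration of each step. We shall construct models in which both are large at once. Throughout this section $\varepsilon=1$ and $M=\kappa$.

The data of the construction are positive integers $\ell_1,\dots,\ell_K$, positive numbers $\alpha_1,\dots,\alpha_K$ with sum 1, and two sequences

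$$1\ge G_1>\dots>G_K>G_{K+1}=0,\qquad D_1\ge\dots\ge D_K\ge D_{K+1}=1 .$$

Put $t_k=D_k-D_{k+1}$ and $c_k=D_kG_k-D_{k+1}G_{k+1}$.

LEMMA 4.1. Suppose that

$$(4.1)\qquad t_k(G_{k-1}-G_k)>D_{k+1}(G_k-G_{k+1})\qquad\text{for }2\le k\le K,$$

$$(4.2)\qquad t_k\le(\kappa-1)\alpha_k\beta^{\ell_k+1}\quad\text{and}\quad c_k<\kappa\,\alpha_k\beta^{\ell_k+1}\qquad\text{for }1\le k\le K.$$

If $G_K>\eta$, then $n^*(B,\kappa,\eta)\ge\ell_1+\dots+\ell_K$.

PROOF. By definition,

$$(4.3)\qquad c_k-G_kt_k=D_{k+1}(G_k-G_{k+1})>0 .$$

Thus (4.1) says that $c_k<G_{k-1}t_k$. Choose $\omega>0$ so small that

$$(4.4)\qquad c_k+\ell_k\omega<G_{k-1}t_k\quad(2\le k\le K),\qquad c_k+\ell_k\omega<\kappa\,\alpha_k\beta^{\ell_k+1}\quad(1\le k\le K).$$

The model has the states $s$ and $o$, and the states $(k,j)$ and $[k,j]$ for $1\le k\le K$ and $1\le j\le\ell_k$. We call $(k,1),\dots,(k,\ell_k)$ the $k$th lane. Every action leads to $s$ with probability $1-\beta$. With the remaining probability $\beta$, the system moves as follows.

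- From $s$ it moves to $(k,1)$, where $k$ is drawn with probability $\alpha_k$.
- In $(k,j)$ there are two actions. The action *stop* leads to $[k,j]$. The action *go* leads to $(k,j+1)$, or to $o$ if $j=\ell_k$.
- In $[k,j]$ and in $o$ it stays where it is.

The cost and the sojourn time in $[k,j]$ are

$$\frac{c_k+(j-1)\omega}{\alpha_k\beta^{j+1}}\qquad\text{and}\qquad1+\frac{t_k}{\alpha_k\beta^{j+1}} .$$

All other costs are 0 and all other sojourn times are 1.

Condition C1 holds with the constant $B$. By (4.2) and (4.4), the sojourn times lie in $[1,\kappa]$ and the costs in $[0,\kappa]$. The policy $f^*$ that always goes yields the solution $g^*=0$, $w^*=C(f^*)$ of (1.1).

Consider a policy that in lane $k$ stops in the first $m_k$ states and goes in the others. Every lane with $m_k\ge1$ contributes $Bc_k$ to $C_s$ and $Bt_k$ to $T_s$. The unit sojourn times contribute a further $B$ to $T_s$. Hence, if the lanes with $m_r\ge1$ are exactly $r=k,\dots,K$, the average cost is

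$$(4.5)\qquad\frac{c_k+\dots+c_K}{1+t_k+\dots+t_K}=G_k .$$

Let $f_1$ stop everywhere. Then $g_1=G_1\le1$. The vector $w_1-w^*$ is the difference of $C(f_1)-C(f^*)$ and $G_1T(f_1)$, both of which have entries in $[0,B\kappa]$. Therefore $e(f_1)\le1$.

We now follow the method. Let $g$ be the current average cost. Suppose that an action is taken in state $(r,j)$ and the current policy is used afterwards. If the first stop then occurs in $(r,j')$, the test quantity (1.2) of that action is

$$-gB+\frac{B}{\alpha_r\beta^j}\{c_r+(j'-1)\omega-gt_r\}.$$

If no stop occurs, the test quantity is $-gB$. This gives two rules.

(i) If the current policy stops in a later state of the same lane, the improved policy stops in $(r,j)$.

(ii) Otherwise the improved policy goes in $(r,j)$ if $c_r+(j-1)\omega>gt_r$, and stops if the reverse strict inequality holds.

Suppose that $m_r=0$ for $r<k$, that $m_k\ge1$, and that $m_r=\ell_r$ for $r>k$. Then $g=G_k$ by (4.5). For $r>k$ we have $g\ge G_{r-1}$, so by (4.4) lane $r$ is unchanged. For $r\le k$ we have $g\le G_r$, so by (4.3) rule (ii) prescribes *go*. Thus the lanes $r<k$ are unchanged and $m_k$ decreases by exactly one. No ties occur.

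By induction, the average cost equals $G_1$ for $\ell_1$ iterations, then $G_2$ for $\ell_2$ iterations, and so on. For $n=\ell_1+\dots+\ell_K$ we obtain $g_n-g^*=G_K>\eta\,e(f_1)$. ∎

If (4.1) also holds for $k=1$ with $G_0=1$, then $c_k<t_k$ for all $k$. In that case the second inequality in (4.2) follows from the first.

We can now give the complete answer to our question.

THEOREM 4.1.

(a) Let $\kappa\to\infty$, and let $B\ge2$ and $0<\eta\le\frac12$ vary in any way such that $\ln(1/\eta)=o(\ln\kappa)$. Then

$$n^*(B,\kappa,\eta)=(1+o(1))\,\frac{(\ln\kappa)^2}{2\ln2\,\ln(B/(B-1))}.$$

(b) There is an absolute constant $\gamma>0$ such that, for all $B\ge2$, $\kappa\ge1$ and $0<\eta\le\frac12$,

$$\gamma B\Psi\le n^*(B,\kappa,\eta)\le24B\Psi .$$

PROOF. (a) In Theorem 3.1(b) we have $U\sim\ln\kappa$. Hence $\limsup n^*/(b\ln^2\kappa)\le1/(2d)$ for each fixed $\zeta$. Since $d\to\ln2$ as $\zeta\to0$, this gives the upper estimate.

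For the lower estimate fix $\rho>2$. Let $K$ be the largest integer with $10K^2\rho^K\le\kappa-1$, so that $K\sim\ln\kappa/\ln\rho$. For $1\le k\le K$, put

$$G_k=1-\frac k{4K},\qquad D_k=5K\rho^{K-k},\qquad\alpha_k=\frac1K,\qquad\ell_k=\lfloor bk\ln\rho\rfloor\ge1 .$$

For $1\le k<K$, with $G_0=1$, the two differences of $G$ in (4.1) are equal and $t_k=(\rho-1)D_{k+1}>D_{k+1}$. For $k=K$, (4.1) reads $(5K-1)/(4K)>\frac34$. So (4.1) holds for all $k\ge1$.

Further, $\beta^{\ell_k+1}\ge\frac12\rho^{-k}$, and therefore

$$(\kappa-1)\alpha_k\beta^{\ell_k+1}\ge5K\rho^{K-k}\ge t_k .$$

This verifies (4.2). Since $G_K=\frac34>\eta$, Lemma 4.1 gives

$$(4.6)\qquad n^*(B,\kappa,\eta)\ge b\,(\tfrac12K^2\ln\rho-K)=(1+o(1))\frac{b\,(\ln\kappa)^2}{2\ln\rho},$$

uniformly in $B$ and in $\eta\le\frac12$. Letting $\rho\downarrow2$ proves (a).

(b) The upper bound follows from Theorem 3.1(a) and $b\le B$. For the lower bound we combine three estimates.

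First, by (4.6) with $\rho=3$, there is an absolute constant $L_0\ge5$ such that

$$(4.7)\qquad n^*\ge\tfrac14bL^2\qquad\text{if }L\ge L_0 .$$

Secondly, suppose that $bH>2$. Take $K=1$, $D_1=1$, $\alpha_1=1$ and $\ell_1=\lceil bH\rceil-2$. Then $\beta^{\ell_1+1}>\eta$, and any $G_1$ strictly between these two numbers satisfies the conditions of Lemma 4.1. Hence $n^*\ge bH-2$. Since trivially $n^*\ge1$, we have in all cases

$$(4.8)\qquad n^*\ge\tfrac13bH .$$

Thirdly, suppose that $H\ge L\ge5$. Put $y=2+H/L\ge3$ and $\theta=1/(2y)$. Choose

$$K=\Big\lfloor\frac H{4\ln y}\Big\rfloor,\qquad G_k=\theta^k,\qquad D_k=(1+2\theta)^{K+1-k},\qquad\alpha_k=\frac{t_k}{D_1-1},\qquad\ell_k=\Big\lfloor\frac{bL}4\Big\rfloor$$

for $1\le k\le K$. Here $\ell_k\ge1$, and $K\ge1$ because $H/\ln y\ge L/\ln3>4$.

Since $t_k=2\theta D_{k+1}$, we have for $1\le k\le K$

$$t_k(G_{k-1}-G_k)=2(1-\theta)\theta^kD_{k+1}>G_kD_{k+1}.$$

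This gives (4.1), including the case $k=1$. Next, $D_1\le\exp(K/y)\le\exp(L/4)$ and $\beta^{\ell_k+1}\ge\frac12\exp(-L/4)$. For $L\ge5$,

$$2\exp(L/2)\le\tfrac14\exp(L)-1=\kappa-1,$$

so (4.2) holds. Finally, $\ln(1/\theta)\le2\ln y$ gives $G_K\ge\exp(-H/2)>\eta$. By Lemma 4.1,

$$(4.9)\qquad n^*\ge\frac{bLH}{64\ln(2+H/L)}\qquad\text{if }H\ge L\ge5 .$$

If $L<L_0$, then $\Psi$ is at most an absolute constant times $H$, and (4.8) applies. If $L\ge L_0$ and $H\le L$, then $\Psi$ is at most an absolute constant times $L^2$, and (4.7) applies. If $L\ge L_0$ and $H>L$, then $\Psi\le3H+3LH/\ln(2+H/L)$, and (4.8) and (4.9) together apply. As $b\ge B/2$, the proof is complete. ∎

REMARK 4.1. The contraction argument of [1] also covers games of perfect information, where a policy of the minimizer is evaluated against the best reply of a maximizer. No argument valid for such games can give our bounds, as the following example with $B=2$ shows.

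Let $K=\lfloor\kappa/4\rfloor$ and $G_k=1-3k/\kappa$. In state $s$ the minimizer moves to a state $k\in\{0,\dots,K\}$ of its choice, at cost 0 and in time 1. In state $k$ the maximizer returns to $s$, either at cost $(\kappa+1)G_k$ in time $\kappa$, or at cost $k\omega$ in time 1, where $\omega>0$ is small.

When the minimizer's current choice is $n$, the average cost is $G_n$ and the relative cost of state $k$ is

$$\max\{G_n+(\kappa+1)(G_k-G_n),\ k\omega-G_n\}.$$

This is positive for $k\le n$ and equals $k\omega-G_n<0$ for $k>n$. Hence for $n<K$ the next choice is $n+1$. Starting from $n=0$, at least $K/2$ iterations are needed to halve the distance to the value $G_K$. For games the dependence on $\kappa$ is therefore at least linear.

## REFERENCES.

1. AKIAN, M. and GAUBERT, S. (2013), Policy iteration for perfect information stochastic mean payoff games with bounded first return times is strongly polynomial, arXiv:1310.4953.
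2. DADUSH, D., KOH, Z.K., NATURA, B. and VÉGH, L.A. (2020), An accelerated Newton–Dinkelbach method and its application to two variables per inequality systems, arXiv:2004.08634.
3. DINKELBACH, W. (1967), On nonlinear fractional programming, *Management Sci.* 13, 492–498.
4. FEARNLEY, J. (2010), Exponential lower bounds for policy iteration, arXiv:1003.3418.
5. FEDERGRUEN, A. and TIJMS, H.C. (1977), The optimality equation in average cost denumerable state semi-Markov decision problems, recurrency conditions and algorithms, Report BW 74/77, Mathematisch Centrum, Amsterdam.
6. FEINBERG, E.A. and HUANG, J. (2013), Strong polynomiality of policy iterations for average-cost MDPs modeling replacement and maintenance problems, *Operations Res. Letters* 41, 249–251.
7. HANSEN, T.D., MILTERSEN, P.B. and ZWICK, U. (2013), Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor, *J. ACM* 60, article 1.
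8. MADANI, O. (2002), On policy iteration as a Newton's method and polynomial policy iteration algorithms, *Proc. 18th National Conference on Artificial Intelligence*, 273–278.
9. RADZIK, T. (1992), Newton's method for fractional combinatorial optimization, *Proc. 33rd IEEE Symposium on Foundations of Computer Science*, 659–669.
10. SCHERRER, B. (2016), Improved and generalized upper bounds on the complexity of policy iteration, *Math. Operations Res.* 41, 758–774.
11. YE, Y. (2011), The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate, *Math. Operations Res.* 36, 593–603.
12. ZHONG, H. and YE, Y. (2026), Policy iteration is not polynomial for deterministic Markov decision processes: the price of algorithmic anarchy, arXiv:2609.40147.
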